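# Exact Optimality and the Sharp $N^{-2}$ Gap in Discrete-Time Mean Field Control with Environment States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field control replaces a cooperative $N$-agent problem by one whose size does not depend on $N$, at the price of an optimality gap. For a model with environment states, Cui, Tahir, Sinzger and Koeppl proved that this gap tends to zero, and later work gives the rate $N^{-1/2}$ for Lipschitz data. We show that the gap can typically be removed altogether by dividing the agents among deterministic decision rules. For almost every smooth model and all large $N$, an exactly optimal decentralized policy differs in a bounded number of agents from the solution of a transport problem that does not involve $N$. For every $C^4$ model, a corrected mean field problem yields the gap $O(N^{-2})$, whereas symmetric policies can lose order $1/N$. For rational polynomial models, the gap $O(N^{-2})$ is reached in time polynomial in $\log N$, and no larger exponent can be guaranteed in such time unless P = NP.

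## I. INTRODUCTION

Cooperative control problems become hard as the number $N$ of agents grows. Mean field control (MFC) avoids this growth by solving the limit $N\to\infty$ and handing the resulting policy to every agent. Cui, Tahir, Sinzger and Koeppl [1] justified the approach for agents that observe a private state and jointly steer an environment state. For continuous data, their main result says that the optimal MFC policy is $\epsilon$-Pareto optimal among all decentralized Markov policies once $N$ is large.

Rates are now known in several related models. For Lipschitz data, the order $N^{-1/2}$ is obtained in [2], in [3] with a shared global state, and in [4] with a hidden common state and decentralized observations. Common noise and major agents are treated in [5], [6]. The order $1/N$ is known in continuous time when the value function is smooth [7]. For restless bandits, Gaussian corrections give the gap $\tilde O(1/N)$ [8], and exponentially small gaps occur under nondegeneracy [9]. There, the objective is linear and a central controller sees all states. The order $N^{-2}$ is known for static aggregative optimization [10], [11] and for grid search on the simplex [12]. These problems contain no private randomness, which in decentralized control contributes a policy-dependent term of order $1/N$.

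In this work we optimize that term and those beyond it, drawing on several known ideas. The finite dynamic program is an instance of the common information approach [13], and the use of few deterministic rules in a large team goes back at least to Tsitsiklis [14]. The $1/N$ expansion for a fixed policy is the refined mean field approximation of Gast, Latella and Massink [15]. We also use moment matching by Newton's identities, as in [16], and the proximity argument of Cook, Gerards, Schrijver and Tardos [17].

Our contributions are the following. (i) For every $C^4$ model we construct a policy with gap $O(N^{-2})$, without convexity, uniqueness or a restriction on the discount factor. On finite horizons this extends to dynamic agent states and hidden environments. (ii) Under the continuity assumption of [1] alone, with modulus $\omega$, we reach the gap $O(\omega(1/N))$, while the MFC policy can lose order $\omega(N^{-1/2})$. (iii) For almost every smooth model and large $N$, we reach the gap **zero** by solving a Markov decision process (MDP) of size bounded independently of $N$. (iv) For one fixed quartic model, it is NP-hard to improve on the exponent 2. To our knowledge, no earlier general guarantee for the model of [1] goes beyond the order $1/N$.

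## II. SCHEDULING SCENARIO

In the application of [1], schedulers send packets to finite queues. The state of a scheduler is the set of queues it can reach, and the environment state is the vector of buffer fillings. Each queue receives a Poisson number of packets whose mean is linear in the empirical state-action distribution. The transition probabilities and expected packet drops are therefore real-analytic, so Theorem 1 and Corollary 1 below apply.

A one-step variant shows what the mean field limit misses. Let each scheduler reach $\{1,2\}$ or $\{2,3\}$ with equal probability. Let the cost be $\sum_{j=1}^3(p_j-1/3)^2$, where $p_j$ is the fraction choosing queue $j$, and let 3 divide $N$. The MFC policy chooses queue 2 with probability $1/3$ in both states, at expected cost $2/(3N)$.

Write $(a,b)$ for the rule that chooses $a$ in the first state and $b$ in the second. Dividing the schedulers equally among $(1,3)$, $(1,2)$ and $(2,3)$ costs $1/(2N)$. Giving $(1,3)$ to two thirds and $(2,2)$ to one third costs $1/(3N)$. All three policies have the same mean field. Removing the randomization is thus not enough: one must also choose how to couple the actions taken in different states.

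## III. MEAN FIELD CONTROL

We recall the model of [1], enlarge its class of competing policies, and introduce the corrected limit.

**Notation.** *For a finite set $\mathcal A$, let $\mathcal P(\mathcal A)\subset\mathbb R^{\mathcal A}$ be the simplex, with vertices $\delta_a$. The norm $\|\cdot\|$ is the $l_1$-norm. For $p\in\mathcal P(\mathcal A)$, put $p(v)=\sum_a p(a)v(a)$ and $\operatorname{cov}(p)=\operatorname{diag}p-p^{\otimes2}$. A function is $C^k$ or analytic if it is so near the simplex. After multiplication by a cutoff, we regard $C^k$ functions as compactly supported on $\mathbb R^{\mathcal A}$. We write $D^kf(G)[M]$ for the $k$-th derivative paired with a $k$-tensor $M$. Constants $C$ and $O(\cdot)$ may depend on the model but not on $N$.*

### A. Finite Agent Model

Let $\mathcal X,\mathcal U,\mathcal X^0$ be finite sets of agent states, actions and environment states, and put $\mathcal Y=\mathcal X\times\mathcal U$. Initially $x^0_0\sim\mu_0^0$. At each time the agent states $x^i_t$ are drawn afresh and independently from $\mu_0$, which we may assume has full support. The agents choose actions $u^i_t$, and
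$$
\mathbb G^N_t=\frac1N\sum_{i=1}^N\delta_{(x^i_t,u^i_t)},\qquad x^0_{t+1}\sim P^0(\cdot\mid x^0_t,\mathbb G^N_t).
$$
For $\gamma\in(0,1)$ and a bounded reward $r$, the objective is
$$
J^N(\boldsymbol\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(x^0_t,\mathbb G^N_t).
$$

We allow $u^i_t$ to be any measurable function of $i$, $x^0_t$, $x^i_t$, the past of the whole system, and a common random seed independent of the system noise. Only the current states of the other agents are hidden. This class contains the randomized Markov profiles of [1]. Let $J^{N,*}$ be the supremum of $J^N$ over it.

**Definition 1** (Pareto optimality). A policy $\boldsymbol\pi$ is $\epsilon$-Pareto optimal if $J^N(\boldsymbol\pi)\ge J^{N,*}-\epsilon$. It is exactly optimal if this holds with $\epsilon=0$.

A *role* is a map $\phi\in\Phi:=\mathcal U^{\mathcal X}$. Let $\mathcal N_N=\{n\in\mathbb N_0^\Phi:\sum_\phi n_\phi=N\}$. Denote by $E_nf$ the expectation of $f(\mathbb G^N_t)$ when $n_\phi$ agents use role $\phi$. A *role policy* chooses $n_s\in\mathcal N_N$ for each $s\in\mathcal X^0$ and assigns the roles to consecutive blocks of agents. It is stationary, needs no communication, and belongs to the class of [1].

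For $v\in\mathbb R^{\mathcal X^0}$, put
$$
f^v_s(G)=r(s,G)+\gamma\sum_{s'}P^0(s'\mid s,G)v(s').
$$
By contraction, there is a unique solution of
$$
V^N(s)=\max_{n\in\mathcal N_N}E_nf^{V^N}_s. \tag{1}
$$

**Proposition 1.** *We have $J^{N,*}=\mu^0_0(V^N)$, and any role policy made of maximizers in (1) is exactly optimal. Moreover, suppose that for all $s$,*
$$
\max_nE_nf^v_s\le v(s)+\delta,\qquad E_{n_s}f^v_s\ge v(s)-\delta .
$$
*Then $\|V^N-v\|_\infty\le\delta/(1-\gamma)$, and $(n_s)$ is $2\delta/(1-\gamma)$-Pareto optimal.*

*Proof.* For every policy and every $v$, telescoping gives
$$
J^N(\boldsymbol\pi)-\mu^0_0(v)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[f^v_{x^0_t}(\mathbb G^N_t)-v(x^0_t)\big]. \tag{2}
$$
Given the seed, the past and $x^0_t=s$, each agent applies some role to a fresh independent state. The conditional expectation of the bracket is therefore $E_nf^v_s-v(s)$ for some $n\in\mathcal N_N$.

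Under the hypotheses, (2) is at most $\delta/(1-\gamma)$ for every policy and at least $-\delta/(1-\gamma)$ for $(n_s)$. Taking $v=V^N$ and $\delta=0$ proves the first statement. Taking Dirac initial laws gives the bound on $V^N-v$. ∎

### B. Mean Field Model

Let $\mathcal M$ be the polytope of all $G\in\mathcal P(\mathcal Y)$ with first marginal $\mu_0$. The MFC MDP of [1] has the Bellman equation
$$
V(s)=\max_{G\in\mathcal M}f^V_s(G).
$$
Given maximizers $G^*_s$, the MFC policy $\pi^*$ lets the agents draw their actions independently from $G^*_s(x,\cdot)/\mu_0(x)$.

An agent with role $\phi$ has the state-action law $m_\phi=\sum_x\mu_0(x)\delta_{(x,\phi(x))}$. Define linear maps on $\mathbb R^\Phi$ by
$$
m(\lambda)=\sum_\phi\lambda_\phi m_\phi,\qquad \Sigma(\lambda)=\sum_\phi\lambda_\phi\operatorname{cov}(m_\phi).
$$
Product measures show that $m(\mathcal P(\Phi))=\mathcal M$.

**Assumption 1** (Smoothness). The functions $r(s,\cdot)$ and $P^0(s'\mid s,\cdot)$ are $C^4$.

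For $\tau\ge0$, the *corrected* Bellman equation is
$$
V_\tau(s)=\max_{\lambda\in\mathcal P(\Phi)}S^\tau_\lambda f^{V_\tau}_s,\qquad
S^\tau_\lambda f:=f(m(\lambda))+\frac\tau2D^2f(m(\lambda))[\Sigma(\lambda)]. \tag{3}
$$
The number of agents will enter only through the scalar $\tau=1/N$.

**Proposition 2.** *Under Assumption 1, there is $\tau_0>0$ such that (3) has a unique solution for $0\le\tau\le\tau_0$, and $\|V_\tau-V\|_\infty\le C\tau$.*

*Proof.* We have $|S^\tau_\lambda(f^v_s-f^w_s)|\le\gamma(1+C\tau)\|v-w\|_\infty$. For small $\tau$, the operator in (3) is thus a contraction with constant at most $(1+\gamma)/2$. It moves $V$ by at most $C\tau$. ∎

## IV. APPROXIMATE OPTIMALITY

We begin with two elementary estimates.

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent random vertices of a fixed simplex, with laws $p_i$ and average $\bar Z$. Put $\bar p=\frac1N\sum_ip_i$ and $\Gamma=\frac1N\sum_i\operatorname{cov}(p_i)$. Then*
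$$
|\mathbb Ef(\bar Z)-f(\bar p)|\le \frac{C\|f\|_{C^2}}N,\qquad
\Big|\mathbb Ef(\bar Z)-f(\bar p)-\frac1{2N}D^2f(\bar p)[\Gamma]\Big|\le\frac{C\|f\|_{C^4}}{N^2}.
$$

*Proof.* The vector $\bar Z-\bar p$ is centered and has covariance $\Gamma/N$. By independence, its third moment tensor is $N^{-3}\sum_i\mathbb E(Z_i-p_i)^{\otimes3}=O(N^{-2})$. In its fourth moments only $O(N^2)$ index quadruples contribute, so $\mathbb E\|\bar Z-\bar p\|^4=O(N^{-2})$. Now apply Taylor's theorem. ∎

**Lemma 2.** *Let $\lambda$ maximize $F\in C^2$ over $\mathcal P(\Phi)$. If $\lambda'\in\mathcal P(\Phi)$ and $\operatorname{supp}\lambda'\subseteq\operatorname{supp}\lambda$, then $F(\lambda')\ge F(\lambda)-C\|F\|_{C^2}\|\lambda'-\lambda\|^2$.*

*Proof.* The point $\lambda+a(\lambda'-\lambda)$ lies in the simplex for small $a$ of either sign. Hence the linear term of the Taylor expansion vanishes. ∎

Call $n\in\mathcal N_N$ a *rounding* of $\lambda$ if $|n_\phi-N\lambda_\phi|<1$ for all $\phi$. One is obtained by rounding a suitable number of the non-integer coordinates of $N\lambda$ up and the others down. Every rounding is supported in $\operatorname{supp}\lambda$.

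**Theorem 1.** *Under Assumption 1, let $N\ge1/\tau_0$ and let $\lambda_s$ be maximizers in (3) for $\tau=1/N$. Suppose $n_s\in\mathcal N_N$ is supported in $\operatorname{supp}\lambda_s$ and $\|n_s-N\lambda_s\|=O(1)$, as holds for any rounding. Then the role policy $(n_s)$ is $O(N^{-2})$-Pareto optimal, and*
$$
\|V^N-V_{1/N}\|_\infty=O(N^{-2}).
$$

*Proof.* Put $v=V_{1/N}$ and $F_s(\lambda)=S^{1/N}_\lambda f^v_s$. By Proposition 2, the functions $f^v_s$ are bounded in $C^4$, and hence the $F_s$ in $C^2$, uniformly in $N$. For all $n\in\mathcal N_N$, Lemma 1 gives
$$
E_nf^v_s=F_s(n/N)+O(N^{-2})\le v(s)+O(N^{-2}).
$$
Lemma 2 gives $F_s(n_s/N)\ge v(s)-O(N^{-2})$. Proposition 1 completes the proof. ∎

For analytic data, one finite formula serves all large $N$. Call a model *rational* if $\gamma$ and $\mu_0$ are rational and $r,P^0$ are polynomials with rational coefficients.

**Corollary 1.** *Let $r,P^0$ be analytic. There are $q\in\mathbb N$ and vectors $a_{s,j}\in\mathbb R^\Phi$ such that, for large $N$,*
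$$
\hat\lambda_s=\sum_{j=0}^{q-1}a_{s,j}N^{-j/q}
$$
*lies in $\mathcal P(\Phi)$, and any roundings of the $\hat\lambda_s$ form an $O(N^{-2})$-Pareto optimal policy. For each fixed rational model, an $O(N^{-2})$-Pareto optimal role policy can be computed in time polynomial in $\log N$.*

*Proof.* Let $\lambda_s(\tau)$ be the lexicographically smallest maximizer in (3). This function is first-order definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. Every bounded function of one variable definable there has a convergent Puiseux expansion at $0^+$ [18]. Thus $\lambda_s(\tau)=\sum_{j\ge0}a_{s,j}\tau^{j/q}$ for small $\tau$, with a common $q$.

The coordinates of $a_{s,0}$ sum to one, and those of each later coefficient sum to zero. In each coordinate, the first nonzero coefficient is positive, if there is one. For large $N$, the truncation $\hat\lambda_s$ is therefore a probability vector supported in $\operatorname{supp}\lambda_s(1/N)$. It is within $O(1/N)$ of $\lambda_s(1/N)$, so Theorem 1 applies.

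For a rational model, $\lambda_s(\tau)$ is semialgebraic over $\mathbb Q$, so its Puiseux coefficients are algebraic. Hence $N\hat\lambda_s$ can be computed to any fixed absolute accuracy in time polynomial in $\log N$. Fix a role on which $a_{s,0}$ is positive. Give every other role a nonnegative integer within 1 of its coordinate, using zero if that coordinate vanishes identically. Give the remainder to the fixed role. Theorem 1 applies again. ∎

Roles also help under the original hypothesis of [1]. Let $r,P^0$ be merely continuous, with a common concave nondecreasing modulus $\omega$ for the Euclidean norm. In the spirit of [8], replace $S^{1/N}_\lambda$ in (3) by
$$
\tilde S_\lambda f=\mathbb Ef\big(\operatorname{pr}(m(\lambda)+N^{-1/2}\zeta_\lambda)\big).
$$
Here $\zeta_\lambda$ is a centered Gaussian vector with covariance $\Sigma(\lambda)$, and $\operatorname{pr}$ is the Euclidean projection onto $\mathcal P(\mathcal Y)$.

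**Proposition 3.** *Roundings of the maximizers of this equation form an $O(\omega(1/N))$-Pareto optimal policy.*

*Proof.* The equation is that of a discounted MDP with compact action set and continuous data. Its solution $v$ is bounded uniformly in $N$.

By [19, Thm. 1], applied on the range of the covariance, a sum of $k$ i.i.d. bounded vectors can be coupled to a Gaussian of the same mean and covariance at an $L^2$-distance bounded independently of $k$. Apply this independently to each role. If $|n_\phi-N\lambda_\phi|\le1$ for all $\phi$, then also $|\sqrt{n_\phi}-\sqrt{N\lambda_\phi}|\le1$. We obtain a coupling with
$$
\mathbb E\|\mathbb G^N_t-m(\lambda)-N^{-1/2}\zeta_\lambda\|_2\le C/N.
$$
The projection is nonexpansive and fixes $\mathbb G^N_t$. Concavity of $\omega$ now gives $|E_nf^v_s-\tilde S_\lambda f^v_s|\le C\omega(1/N)$. Use this for $\lambda=n/N$ with arbitrary $n$, and for a maximizer $\lambda$ with its rounding. Then apply Proposition 1. ∎

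For comparison, take trivial states, two actions, even $N$ and $r(G)=-\omega(|G(1)-1/2|)$. The optimum is zero, while $\pi^*$ loses at least $c\,\omega(N^{-1/2})$ for large $N$ by the central limit theorem.

On a finite horizon $T$, the order $N^{-2}$ does not require i.i.d. agent states. Let the $x^i_0$ be conditionally i.i.d. given $x^0_0$. After $x^0_{t+1}$ is drawn, let the agents move independently according to
$$
x^i_{t+1}\sim P(\cdot\mid x^i_t,u^i_t,x^0_t,x^0_{t+1},\mathbb G^N_t).
$$
In this variant, agent $i$ sees only the seed and $x^i_0,\dots,x^i_t$. These states may include exact or noisy observations of the environment. A role is now a map from local histories to actions, so $\Phi$ is again finite.

**Theorem 2.** *In this finite-horizon model, let $r,P^0,P$ be $C^4$ in $G$. There are $F_0\in C^4$ and $F_1\in C^2$ on $\mathcal P(\Phi)$, independent of $N$, such that any rounding of a maximizer of $F_0+F_1/N$ is $O(N^{-2})$-Pareto optimal.*

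*Proof.* Conditioning on the seed shows that some $n\in\mathcal N_N$ is optimal. Let $\nu_t$ be the empirical distribution of the pairs $z=(\text{role},\text{local history})$. Then $\mathbb G^N_t$ is a linear function $G(\nu_t)$.

Given $(x^0_t,x^0_{t+1},\nu_t)=(s,s',\nu)$, these pairs move independently with laws $K_z$ that are $C^4$ in $\nu$. Put $\Psi=\sum_z\nu(z)K_z$ and $\Gamma=\sum_z\nu(z)\operatorname{cov}(K_z)$. Starting from $A_T=B_T=0$, define
$$
\begin{aligned}
A_t(s,\nu)&=r(s,G(\nu))+\gamma\sum_{s'}P^0(s'\mid s,G(\nu))\,A_{t+1}(s',\Psi),\\
B_t(s,\nu)&=\gamma\sum_{s'}P^0(s'\mid s,G(\nu))\Big(B_{t+1}(s',\Psi)+\tfrac12D^2A_{t+1}(s',\Psi)[\Gamma]\Big).
\end{aligned}
$$
Then $A_t\in C^4$ and $B_t\in C^2$. Apply the second estimate of Lemma 1 to $A_{t+1}$ and the first to $B_{t+1}$. By backward induction, the expected remaining reward is $A_t+B_t/N+O(N^{-2})$, uniformly in $(s,\nu)$.

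Sampling the initial states is one more step of this form, started from $\nu=n/N$, without reward or discount. It defines $F_0,F_1$ with
$$
J^N(n)=F_0(n/N)+F_1(n/N)/N+O(N^{-2})
$$
uniformly in $n$. Lemma 2 finishes the proof. ∎

## V. EXACT OPTIMALITY

We return to the model of Section III and remove the remaining gap. Put $d=|\mathcal X|$ and $K=\max(4,d+1)$. For $g\in\mathbb R^\Phi$, define
$$
M_k(g)=\sum_\phi g_\phi\, m_\phi^{\otimes k}.
$$
Thus $M_1=m$. The map $M_d$ is injective, since its entry at $((x,\phi(x)))_{x\in\mathcal X}$ equals $g_\phi\prod_x\mu_0(x)$. Every nonzero $g\in\ker m$ therefore has an *order*
$$
k(g)=\min\{k:M_k(g)\ne0\}\in\{2,\dots,d\}.
$$

The kernel of $m$ is given by the integer equations $\sum_{\phi:\phi(x)=u}g_\phi=0$, which imply $\sum_\phi g_\phi=0$. A *circuit* is a nonzero kernel vector of minimal support, scaled to have coprime integer entries. There are finitely many. Adding a circuit to $n$ reassigns a bounded number of agents and preserves the mean field. The next lemma computes its effect.

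**Lemma 3.** *Let $f\in C^K$, let $g$ be a circuit of order $k$, and let $n,n+g\in\mathcal N_N$. Then*
$$
N^k(E_{n+g}f-E_nf)=\frac{(-1)^{k-1}}kD^kf(m(n/N))[M_k(g)]+O\big(\|f\|_{C^K}N^{-1/2}\big).
$$

*Proof.* Write $g=g^+-g^-$ for the positive and negative parts. Let $Z$ be the sum of the state-action vertices of the agents $n-g^-$ common to both assignments. Introduce the commuting operators
$$
\Delta_yf(G)=f(G+\delta_y/N)-f(G),\qquad L_\phi=\sum_ym_\phi(y)\Delta_y .
$$
Averaging over one additional agent with role $\phi$ applies $1+L_\phi$. Hence
$$
E_{n+g}f-E_nf=\mathbb E\Big[\Big(\prod_\phi(1+L_\phi)^{g^+_\phi}-\prod_\phi(1+L_\phi)^{g^-_\phi}\Big)f(Z/N)\Big].
$$

As polynomials in the $\Delta_y$, the two products have degree-$j$ parts $\sigma^\pm_j$. These are the elementary symmetric polynomials of the $L_\phi$, listed with multiplicities $g^\pm_\phi$. The corresponding power sums satisfy
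$$
p^+_j-p^-_j=\sum_{y_1,\dots,y_j}M_j(g)_{y_1\dots y_j}\Delta_{y_1}\cdots\Delta_{y_j},
$$
which vanishes for $j<k$. Newton's identities $j\sigma_j=\sum_{i=1}^j(-1)^{i-1}\sigma_{j-i}p_i$ now give
$$
\sigma^+_j=\sigma^-_j\quad(j<k),\qquad \sigma^+_k-\sigma^-_k=\frac{(-1)^{k-1}}k(p^+_k-p^-_k).
$$

Since $k+1\le K$, the terms of degree above $k$ contribute $O(\|f\|_{C^K}N^{-k-1})$. Up to the same error, a $k$-fold difference equals $N^{-k}$ times the corresponding derivative. Finally, $D^kf$ is Lipschitz and $\mathbb E\|Z/N-m(n/N)\|=O(N^{-1/2})$. ∎

Call $f\in C^K$ *nondegenerate* if there are $G^*\in\mathcal M$ and $\alpha>0$ such that

- (a) $f(G)\le f(G^*)-\alpha\|G-G^*\|^2$ for all $G\in\mathcal M$;
- (b) $D^{k(g)}f(G^*)[M_{k(g)}(g)]\ne0$ for every circuit $g$.

**Assumption 2** (Nondegeneracy). The functions $r,P^0$ are $C^K$, and every $f^V_s$ is nondegenerate.

The assumption concerns only the MFC MDP, and it allows $G^*$ to lie on the boundary of $\mathcal M$. It holds for almost every model in the following sense.

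**Proposition 4.** *Let $r,P^0$ be $C^K$. For Lebesgue-almost every tuple $(p_s)_{s\in\mathcal X^0}$ of polynomials of degree at most $d$, the model with rewards $r(s,\cdot)+p_s$ satisfies Assumption 2.*

*Proof.* Require $\alpha\ge1/j$ in (a) and absolute values at least $1/j$ in (b). By compactness of $\mathcal M$, this defines a closed subset of $C^K$. Nondegeneracy is thus a Borel condition, and Fubini's theorem applies below.

We first fix $f\in C^K$ and show that $f+p$ is nondegenerate for almost every $p$. Constants are irrelevant here, so write $p(G)=\ell\cdot G+q(G)$, where $q$ collects the degrees $2,\dots,d$.

For (a), fix $q$. The function $\psi(\ell)=\max_{\mathcal M}(f+p)$ is convex and globally Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $\ell$. At such a point any maximizer $G^*$ equals $\nabla\psi(\ell)$, and for some $\beta>0$,
$$
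\psi(\ell+w)\le\psi(\ell)+w\cdot G^*+\beta\|w\|_2^2\quad\text{for all }w.
$$
Since $(f+p)(G)\le\psi(\ell+w)-w\cdot G$, the choice $w=(G-G^*)/(2\beta)$ gives (a).

For (b), fix a circuit $g$ of order $k$ and a face $F$ of $\mathcal M$. For each $G$, the functional $q\mapsto D^kq(G)[M_k(g)]$ is nonzero, as one sees by taking the degree-$k$ form with coefficient tensor $M_k(g)$. By Fubini, for almost every $q$ the set
$$
Z=\{G\in F:D^k(f+q)(G)[M_k(g)]=0\}
$$
is null in $F$, and is empty if $F$ is a vertex. It does not depend on $\ell$.

Suppose a maximizer lies in $Z$ and in the relative interior of $F$. Let $\operatorname{pr}_F$ be the projection onto the direction space of $F$. Then $\operatorname{pr}_F\ell$ belongs to the image of $Z$ under the Lipschitz map $-\operatorname{pr}_F\nabla(f+q)$. This confines $\ell$ to a null set. There are finitely many faces and circuits, so (b) holds almost everywhere.

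It remains to account for the dependence of $V$ on the perturbation. Write $p_s=a_s+\tilde p_s$ with $\tilde p_s(0)=0$. For almost every $\tilde p$, the above and Fubini show that
$$
B=\{v\in\mathbb R^{\mathcal X^0}:\text{some }f^v_s+\tilde p_s\text{ is degenerate}\}
$$
is null. The perturbed model has value $v$ exactly when $a_s=v(s)-\max_{\mathcal M}(f^v_s+\tilde p_s)$ for all $s$. The bad vectors $a$ thus lie in the image of $B$ under a Lipschitz self-map of $\mathbb R^{\mathcal X^0}$, which is null. ∎

Under Assumption 2, define the linear functionals
$$
c_{s,k}(\lambda)=\frac{(-1)^{k-1}}kD^kf^V_s(G^*_s)[M_k(\lambda)].
$$
Let $\lambda^*_s$ solve
$$
\text{maximize }(c_{s,2}(\lambda),\dots,c_{s,d}(\lambda))\text{ lexicographically over }\{\lambda\ge0:m(\lambda)=G^*_s\}. \tag{4}
$$
The feasible points are the couplings of the $d$ action distributions prescribed by $\pi^*$ at $s$. Thus (4) is a multi-marginal transport problem with the pairwise objective $c_{s,2}$, in which higher derivatives break ties. For $d=1$ the feasible set is a single point.

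**Theorem 3.** *Under Assumption 2, the solution $\lambda^*_s$ of (4) is unique and uses at most $d(|\mathcal U|-1)+1$ roles. There are $R$ and $N_0$ such that, for all $N\ge N_0$ and all $s$, every maximizer $n$ in (1) satisfies*
$$
\|n-N\lambda^*_s\|\le R. \tag{5}
$$
*Consequently, solving the MDP (1) with its actions restricted to (5) gives an exactly optimal $N$-agent policy. This MDP has $|\mathcal X^0|$ states and at most $(2R+1)^{|\Phi|}$ actions per state.*

*Proof.* Fix $s$ and drop it from the notation. Let $\lambda^*$ be any solution of (4), $\bar n$ a rounding of it, and $n$ a maximizer in (1). Put $f=f^V_s$, $f_N=f^{V^N}_s$ and $\delta=\|m(n/N)-G^*\|$.

Theorem 1 and Proposition 2 give $\|f_N-f\|_{C^K}\le C/N$. By Lemma 1, for all $n'\in\mathcal N_N$,
$$
E_{n'}f_N=f(m(n'/N))+\frac1N\rho_N(n'/N)+O(N^{-2}), \tag{6}
$$
where
$$
\rho_N(\lambda)=N(f_N-f)(m(\lambda))+\tfrac12D^2f_N(m(\lambda))[\Sigma(\lambda)]
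$$
is Lipschitz uniformly in $N$. Since $\lambda^*$ maximizes $f\circ m$, Lemma 2 gives $f(m(\bar n/N))\ge f(G^*)-CN^{-2}$. Together with (a), this yields
$$
0\le E_nf_N-E_{\bar n}f_N\le-\alpha\delta^2+\frac C{N^2}\big(1+\|n-N\lambda^*\|\big). \tag{7}
$$

In particular $\delta=O(N^{-1/2})$. For every circuit $g$ with $n+g\ge0$, Lemma 3 now shows
$$
N^{k(g)}(E_{n+g}f_N-E_nf_N)=c_{k(g)}(g)+O(N^{-1/2}).
$$
The left side is nonpositive, and there are finitely many circuits. Hence, for all large $N$ and every circuit $g$,
$$
c_{k(g)}(g)>0\quad\Longrightarrow\quad n+g\not\ge0. \tag{8}
$$

We use the following fact [20]. A subspace of a Euclidean space has finitely many nonzero vectors of minimal support, up to scaling. Each vector of the subspace is a sum of such vectors whose nonzero coordinates have the same signs as its own.

Apply this to the subspace $\{(z,m(z)):z\in\mathbb R^\Phi\}$, at $z=N\lambda^*-n$. We obtain
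$$
(z,m(z))=\sum_ja_j(g_j,m(g_j)),\qquad a_j>0,
$$
with distinct $g_j$ from a fixed finite set. We normalize that set so that its members in $\ker m$ are circuits. By the agreement of signs, for $0\le a\le a_j$ both $n+ag_j$ and $N\lambda^*-ag_j$ lie coordinatewise between $n$ and $N\lambda^*$. They are therefore nonnegative.

Suppose $m(g_j)=0$. Then $\lambda^*-a_jg_j/N$ is feasible in (4), so $(c_2(g_j),\dots,c_d(g_j))$ is lexicographically nonnegative. By (b), its first nonzero entry is $c_{k(g_j)}(g_j)$, which must be positive. Now (8) forces $a_j<1$.

The remaining terms satisfy $\|g_j\|\le C\|m(g_j)\|$. The agreement of signs also gives $\sum_ja_j\|m(g_j)\|=\|m(z)\|=N\delta$. Altogether,
$$
\|n-N\lambda^*\|\le C(1+N\delta).
$$
Inserting this into (7) gives $\alpha(N\delta)^2\le C(1+N\delta)$. Hence $N\delta\le C$, and (5) follows.

By (5), $V^N$ solves the restricted Bellman equation, and Proposition 1 gives exact optimality. Since (5) holds for every solution of (4) and all large $N$, that solution is unique. The solutions of (4) form a face of the feasible polytope, so $\lambda^*$ is a vertex. Its support therefore has size at most $\operatorname{rank}m=d(|\mathcal U|-1)+1$. ∎

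We can now identify what the policy of [1] loses. Call a policy *symmetric* if all agents sample independently from one Markov rule $\pi_t(x^0_t,x^i_t)$. Define
$$
\kappa_s=-\frac12\sum_\phi\lambda^*_{s,\phi}\,D^2f^V_s(G^*_s)\big[(m_\phi-G^*_s)^{\otimes2}\big],\qquad
\kappa=\mathbb E\sum_{t\ge0}\gamma^t\kappa_{x^0_t},
$$
where the expectation is taken in the MFC MDP under $\pi^*$.

**Corollary 2.** *Under Assumption 2, any roundings of the $\lambda^*_s$ form an $O(N^{-2})$-Pareto optimal policy, whereas*
$$
J^{N,*}-J^N(\pi^*)=\kappa/N+O(N^{-2}).
$$
*The same expansion holds for the best symmetric policy. Moreover, $\kappa>0$ if and only if $\pi^*$ randomizes at an environment state that the MFC MDP visits with positive probability.*

*Proof.* By (5) and (7), $V^N(s)-E_{\bar n}f_N=O(N^{-2})$. Proposition 1 gives the first claim. With (6), we also obtain
$$
V^N(s)=f_N(G^*)+\frac1{2N}D^2f_N(G^*)[\Sigma(\lambda^*)]+O(N^{-2}).
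$$
By Lemma 1, the expectation of $f_N$ under $\pi^*$ has the same form, with $\Sigma(\lambda^*)$ replaced by
$$
\operatorname{cov}(G^*)=\Sigma(\lambda^*)+\sum_\phi\lambda^*_\phi(m_\phi-G^*)^{\otimes2}.
$$
It thus equals $V^N(s)-\kappa_s/N+O(N^{-2})$. Under $\pi^*$, the finite and limiting transition matrices of the environment differ by $O(1/N)$. Identity (2) with $v=V^N$ proves the expansion.

Next, let $v=V+O(1/N)$ be the $N$-agent value function of $\pi^*$. Under a symmetric rule with law $G\in\mathcal M$, the expectation of $f^v_s$ is $f^V_s(G)+\tilde\rho_N(G)/N+O(N^{-2})$, with $\tilde\rho_N$ uniformly Lipschitz. At $G^*_s$ this expectation equals $v(s)$. Elsewhere it exceeds $v(s)$ by at most
$$
-\alpha\|G-G^*_s\|^2+C\|G-G^*_s\|/N+CN^{-2}\le C'N^{-2}.
$$
By (2), no symmetric policy improves on $\pi^*$ by more than $O(N^{-2})$.

Finally, for $\phi\in\operatorname{supp}\lambda^*_s$, the point $G^*_s+a(m_\phi-G^*_s)$ lies in $\mathcal M$ for small $a$ of either sign. Condition (a) gives $\kappa_s\ge\alpha\sum_\phi\lambda^*_{s,\phi}\|m_\phi-G^*_s\|^2$. Hence $\kappa_s\ge0$, with equality exactly when $G^*_s$ is the law of a single role. ∎

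## VI. COMPUTATIONAL LIMITS

Without nondegeneracy, the exponent in Corollary 1 is the best possible for algorithms that run in time polynomial in $\log N$, unless P = NP. Integer quartic optimization in fixed dimension is known to be NP-hard when the coefficients are part of the input [21]. Here the polynomial is fixed, so the instance must be encoded in $N$ alone, and the encoding must tolerate errors just below $N^{-2}$.

**Theorem 4.** *There is a rational model, with $|\mathcal X|=|\mathcal X^0|=1$ and a reward of degree four, that has the following property. Suppose that for some $\theta>0$ an algorithm, given $N$, returns in time polynomial in $\log N$ either an $O(N^{-2-\theta})$-Pareto optimal role policy or the value $J^{N,*}$ up to $O(N^{-2-\theta})$. Then P = NP.*

*Proof.* Given positive integers $a,b,c$ in binary, it is NP-complete to decide whether $ax^2+by=c$ has a solution in positive integers [22], [23, AN8]. The map $\langle a,b\rangle=(a+b)^2+a$ is injective on $\mathbb N_0^2$. Encode an instance as $w=\langle\langle a,b\rangle,c\rangle\ge41$.

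Introduce unknowns for $a,b,c,x-1,y-1$ and for all intermediate sums and products in the encoding and the equation. This gives one fixed system in $z_0,\dots,z_k\in\mathbb N_0$, whose equations have the form $z_i=z_j+z_l$ or $z_i=z_jz_l$. It has a solution with $z_0=1$ and $z_1=w$ exactly for yes-instances, and then all $z_i\le w$.

*The model.* Take $\gamma=1/2$ and $2k+4$ actions, one of which is idle. Roles are simply actions. Denote the counts of the other actions by $z_0,\dots,z_k$, $y_0,\dots,y_k$ and $p$. Put
$$
\Lambda=7(k+1),\qquad Y_i=\Lambda y_i/N\in[0,\Lambda],\qquad \xi(p)=(2p^2-N^2)/N.
$$
Consider the following residuals $e$:

- $\xi(p)-z_0(1+Y_0)$;
- $z_1Y_i-z_i$ for $0\le i\le k$;
- $z_j+z_l-z_i$ for each sum equation;
- $z_jY_l-z_0Y_i$ for each product equation.

Each $e/N$ is a fixed integer polynomial of degree at most two in $G=n/N$. With
$$
H(n)=z_0^2+4\sum_ee^2,
$$
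the formula $r(n/N)=-H(n)/N^2$ therefore defines a quartic independent of $N$ and $w$. We have $J^N(n)=-2H(n)/N^2$.

*The number of agents.* Starting from $(5,7)$, the recursion $(A,B)\mapsto(3A+2B,4A+3B)$ generates solutions of $2A^2-B^2=1$. Each step multiplies $B$ by a factor between 3 and 7. Put $\eta=1/(10\Lambda w^2)$, take a solution with $B\ge1/\eta$, and set
$$
L=\lceil B(1+1/w)\rceil,\qquad N=LB,\qquad p_0=LA.
$$
Then $1/\sqrt2<p_0/N\le5/7$, and
$$
\xi(p_0)=L/B\in[1,1.2],\qquad |\xi(p_0)-1-1/w|\le1/B\le\eta .
$$
The function $\xi$ is increasing, and $|\xi(p_0\pm1)-\xi(p_0)|\ge(4p_0-2)/N>2.7$. Every count $p\ne p_0$ thus has $\xi(p)\notin[-1,3]$.

*No-instances.* We show that $H(n)\le1+4\eta^2$ forces a yes-instance. If $z_0\ge2$, then $H\ge4$. If $z_0=0$, then $H\ge4\xi(p)^2\ge4$. Hence $z_0=1$, and all residuals satisfy $|e|\le\eta$.

From $|z_1Y_0-1|\le\eta$ we get $z_1\ge1$, and then $|\xi(p)-1-1/z_1|\le2\eta$. This forces $p=p_0$. Thus
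$$
|1/z_1-1/w|\le3\eta<\frac1{w(w+1)},
$$
so $z_1=w$. It follows that $|wY_i-z_i|\le\eta$ and $z_i\le\Lambda w$ for all $i$.

The sum residuals are integers, so they vanish. For each product equation,
$$
|z_jz_l-z_i|\le z_j|z_l-wY_l|+w|z_jY_l-Y_i|+|wY_i-z_i|\le(\Lambda w+w+1)\eta<1 .
$$
Hence $z$ solves the system. No-instances therefore have $\min H>1+4\eta^2$.

*Yes-instances.* Take a solution $z$, and set $p=p_0$ and $y_i=\lfloor Nz_i/(\Lambda w)\rfloor$. Both $\sum_iz_i$ and $\sum_iy_i$ are at most $N/7$, and $p_0\le5N/7$. Let the remaining agents be idle. Since $|Y_i-z_i/w|\le\Lambda/N$, every residual is $O(w/B)$. Thus $\min H\le1+Cw^2/B^2$.

*The reduction.* Choose the first $B\ge w^\beta$, where $\beta$ is a fixed integer depending on the algorithm. For $\beta$ large enough, and for all $w\ge41$, we have $B\ge1/\eta$ and $Cw^2/B^2\le\eta^2$. We can also ensure that the algorithm's error on the scale of $H$, which is $O(N^{-\theta})$, is at most $\eta^2$.

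The number $N$ has $O(\log w)$ bits and is computable in polynomial time. Either output of the algorithm gives $\min H$ to within $\eta^2$, because $H$ can be evaluated exactly. The estimate is at most $1+2\eta^2$ for yes-instances and exceeds $1+3\eta^2$ for no-instances. This decides the NP-complete problem. ∎

## VII. CONCLUSION

We have strengthened the approximate optimality theorem of [1] to the gap $O(N^{-2})$ for all $C^4$ models, and to exact optimality for almost all smooth models and large $N$. In both cases the problem to be solved has size bounded independently of $N$. For rational models, the exponent 2 marks the limit of computation in time polynomial in $\log N$, unless P = NP.

The policies require each agent to know its index. The constants depend on the model, including the number of roles, and $R$ and $N_0$ also depend on the margins in Assumption 2. For dynamic agent states we have proved the order $N^{-2}$ only on finite horizons. The infinite-horizon case, and exact optimality in that setting, are not settled here.
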